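\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\RG}{\R_{\mathcal G}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\loja}{\L ojasiewicz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[\loja-inequalities for Gaussian data]{\loja-inequalities and convergence of training\\ for deep neural networks with Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the population risk of neural networks with normally distributed input. For activation functions such as the hyperbolic tangent, sigmoid, softplus and SiLU this risk is smooth, but in general not analytic. We prove that on compact boxes it is nevertheless definable in a polynomially bounded o-minimal structure, so that it satisfies a \loja-inequality at every point. This holds for every depth and width, for Gaussian mixtures, and for the square and the cross-entropy loss. As a consequence, in the Gaussian teacher--student model bounded trajectories of gradient flow, stochastic gradient descent (SGD) and momentum SGD converge to a single critical point. No tail condition at the Gaussian level can replace normality: the inequality can fail for an analytic input density that is within a factor $1\pm\eps$ of the normal density.
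\end{abstract}

\maketitle

\section{Introduction}

This article deals with the landscape on which a neural network is trained when its input is Gaussian. For $d,N\in\N$, a \emph{network} with \emph{units} $y_1,\dots,y_N$ is given by the recursion
\begin{align}\label{eq:net}
y_j(\Theta,x)=\rho_j\Bigl(\langle w_j,x\rangle+\sum_{i<j}a_{ji}\,y_i(\Theta,x)+b_j\Bigr),\qquad x\in\R^d,
\end{align}
where
\begin{itemize}
\item $\rho_1,\dots,\rho_N:\R\to\R$ are the \emph{activation functions},
\item $w_j\in\R^d$ and $a_{ji}\in\R$ are the \emph{weights},
\item $b_j\in\R$ are the \emph{biases}, and
\item $\Theta=(w,a,b)$ is the \emph{parameter}.
\end{itemize}
Freezing or identifying entries of $\Theta$ yields fully connected, convolutional and residual architectures of any depth. Training means applying a gradient scheme to a \emph{risk} $f$, the expectation of a loss with respect to the data.

For a smooth $f$, a bounded gradient trajectory need not converge, see~\cite{AMA05}. The standard sufficient condition is that every critical point $\theta_*$ has a neighbourhood on which
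\begin{align}\label{eq:loja}
|\nabla f(\theta)|\ge c\,|f(\theta)-f(\theta_*)|^\beta
\end{align}
for some $c>0$ and $\beta\in[\frac12,1)$. If in addition $\nabla f$ is locally Lipschitz continuous, we follow Dereich and Kassing~\cite{DK} and call $f$ a \emph{\loja-function}. Analytic functions have this property~\cite{Loj63}. Convergence of SGD under~\eqref{eq:loja} was proved in \cite{Tad15,DK}, and recent results on rates such as \cite{KK26,Weg26} also take an inequality of this type as a hypothesis.

Verifying the hypothesis for an expectation is a separate problem. By \cite[Theorem~5.2]{DK}, the risk of an analytic network is analytic if the data are compactly supported. ReLU networks with compactly supported, piecewise polynomial data are treated in~\cite{EJRW23}. A further approach rests on the integration theory for globally subanalytic functions~\cite{CLR00,CM11}, see \cite{BLP23,PCP24}. It covers truncated Gaussian densities, but neither the Gaussian density nor the activation functions named above are globally subanalytic.

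These results therefore leave out the teacher--student model with Gaussian input, a standard model in the theory of neural networks. For that model, some shallow networks have a risk in closed form~\cite{SS95}, and there is strong convexity near non-degenerate shallow teachers~\cite{ZSJBD17}. To our knowledge, it has remained open whether~\eqref{eq:loja} holds at all critical points and whether bounded trajectories converge. The obstruction is visible for a single neuron. If $X$ is standard normal and $\tanh(u)^2=\sum_n t_{2n}u^{2n}$, then the Taylor series of $f(w)=\E[\tanh(wX)^2]$ at its minimiser $0$ is
\[
\sum_n (2n-1)!!\;t_{2n}\,w^{2n}.
\]
Since $\limsup_n|t_{2n}|^{1/(2n)}=2/\pi$, it diverges for every $w\ne0$.

We answer both questions affirmatively. Let us introduce the notions needed to state the results.

\begin{defi}\label{def:adm}
An analytic function $\rho:\R\to\R$ is \emph{admissible} if there are reals $c^\pm,e^\pm$ with the following property. For each sign and each $\alpha\in(0,\frac\pi2)$ there is an $M$ such that $\rho$ extends holomorphically from $\pm(M,\infty)$ to the set $\pm\{z\in\C:|z|>M,\ |\arg z|<\alpha\}$, and in this set
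\[
\rho(z)-c^\pm z\to e^\pm\qquad\text{as }|z|\to\infty.
\]
A network is \emph{admissible} if all its activation functions are.
\end{defi}

The identity, $\tanh$, $\arctan$, the sigmoid $1/(1+e^{-z})$, softplus $\log(1+e^z)$ and SiLU $z/(1+e^{-z})$ are admissible.

A \emph{structure} is a family of subsets of the spaces $\R^m$, called \emph{definable}, that contains the semialgebraic sets and is closed under Boolean operations, products and projections. A function is definable if its graph is. The structure is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. It is \emph{polynomially bounded} if every definable function $\R\to\R$ grows at most polynomially at $+\infty$. We work with the structure $\RG$ of van den Dries and Speissegger~\cite{DS00}, which has both properties, see Section~\ref{sec31}. A \emph{polyhedron} is a finite intersection of open or closed affine half-spaces, with $\R^d$ included. Gaussian vectors may have any mean and any covariance.

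\begin{theorem}\label{theo1}
Let $y=(y_1,\dots,y_N)$ be an admissible network, $P$ a real polynomial in $N$ variables, $\Lambda\subset\R^d$ a polyhedron and $X$ a Gaussian vector in $\R^d$. Then
\[
F(\Theta)=\E\bigl[\1_\Lambda(X)\,P(y(\Theta,X))\bigr]
\]
is a $C^\infty$-function whose restriction to every compact box is definable in $\RG$.
\end{theorem}

Next we describe the risks to which we apply this theorem.

\begin{defi}\label{def:prob}
A \emph{Gaussian learning problem} consists of the following objects.
\begin{enumerate}
\item \emph{The student.} We are given an admissible network and an analytic map $\theta\mapsto\Theta(\theta)$ on a Euclidean space. The values of $k$ designated units at $(\Theta(\theta),x)$ form the output $\cR(\theta,x)\in\R^k$.
\item \emph{The data.} The law of $(X,Y)$ is a finite mixture. In each component, $X$ is Gaussian and $\R^d$ is partitioned into finitely many polyhedra. Each polyhedron carries a \emph{teacher} $\cT$, the $\R^k$-valued output of an admissible network with fixed parameter.
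\item \emph{The loss.} With an analytic regulariser $r$, one of the following holds.
\begin{itemize}
\item (Regression) In each component $Y=\cT(X)+\xi$, where $\xi\in L^4$ is centred and independent of $X$. The loss is
\[
\ell(\theta,X,Y)=|\cR(\theta,X)-Y|^2+r(\theta).
\]
\item (Classification) We have $k\ge2$ and $Y\in\{1,\dots,k\}$. In each component and on each polyhedron, the law of $Y$ given $X$ is either constant or has weights proportional to $e^{\cT_i(X)}$. The loss is
\[
\ell(\theta,X,Y)=\log\sum_{i=1}^ke^{\cR_i(\theta,X)}-\cR_Y(\theta,X)+r(\theta).
\]
\end{itemize}
\end{enumerate}
The \emph{risk} of the problem is $f(\theta)=\E[\ell(\theta,X,Y)]$.
\end{defi}

Affine maps are admissible networks. The definition thus includes ReLU teachers, labels given by half-spaces, and the classification of the components of a Gaussian mixture. The student may be larger or smaller than the teacher, and no non-degeneracy is assumed.

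\begin{theorem}\label{theo2}
The risk of a Gaussian learning problem is $C^\infty$, and its restriction to every compact box is definable in $\RG$. It satisfies~\eqref{eq:loja} near every point $\theta_*$. In particular, it is a \loja-function.
\end{theorem}

\begin{rem}
The strategy comes from~\cite{DK}: one carries the regularity of the network through the expectation, obtains~\eqref{eq:loja} for the risk itself, and deduces convergence of the training. In~\cite{DK} the first step uses Cauchy estimates that are uniform over the compact support of the data.

We use such uniform bounds on each shell $\{p\le|s|^2<p+1\}$ of a suitable integration variable $s$. The $p$-th shell contributes a holomorphic function of size $e^{-cp}$ on a domain that shrinks with $p$. If these domains contain sectors of half-angle larger than $\pi/4$, then the sum is multisummable in the sense of Tougeron~\cite{Tou94} and~\cite{DS00}.

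The main work is to reach that angle. A deep network can have complex singularities very close to the real space, and its weights can degenerate on many different scales at once. Rotating a contour is a classical device of Borel summation. Here we construct a contour that turns once on each scale and depends holomorphically on the weights.
\end{rem}

\begin{rem}
\begin{enumerate}
\item Theorem~\ref{theo2} fails for certain analytic perturbations of the Gaussian density. It also fails for Gaussian input with a general bounded analytic response. See Proposition~\ref{prop:counter}.
\item It fails for ReLU students, since $w\mapsto\E[\max(wX-1,0)^2]$ vanishes to infinite order at $0$ and is positive elsewhere. GELU and the error function are not admissible, and we make no claim about them.
\item We obtain no bound on $\beta$, and we do not claim definability on the whole parameter space.
\end{enumerate}
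\end{rem}

In Section~\ref{sec2} we deduce the convergence of gradient schemes from Theorem~\ref{theo2}. Sections~\ref{sec3} and~\ref{sec4} contain the proofs of Theorems~\ref{theo1} and~\ref{theo2}. The counterexample is given in Section~\ref{sec5}.

\section{Convergence of gradient descent schemes}\label{sec2}

Fix a Gaussian learning problem and independent copies $(X_n,Y_n)_{n\in\N}$ of $(X,Y)$. Let $\gamma_n=C_\gamma n^{-\gamma}$ with $C_\gamma>0$ and $\gamma\in(\frac23,1]$. Starting from deterministic initial values, SGD is defined by
\begin{align}\label{eq:sgd}
\theta_n=\theta_{n-1}-\gamma_n\nabla_\theta\ell(\theta_{n-1},X_n,Y_n),
\end{align}
and momentum SGD with friction $\mu>0$ by
\begin{align}\label{eq:msgd}
\begin{split}
\theta_n&=\theta_{n-1}+\gamma_nV_{n-1},\\
V_n&=V_{n-1}-\gamma_n\bigl(\mu V_{n-1}+\nabla_\theta\ell(\theta_{n-1},X_n,Y_n)\bigr).
\end{split}
\end{align}

\begin{theorem}\label{theo3}
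Let $f$ be the risk of a Gaussian learning problem.
\begin{enumerate}
\item[(i)] A maximal forward solution of $\dot\theta_t=-\nabla f(\theta_t)$ either tends to infinity, or it converges to a critical point $\theta_*$ with $|\theta_t-\theta_*|=O(t^{-\kappa})$ for some $\kappa>0$. If $r$ is a positive multiple of $|\theta|^2$, then every solution converges.
\item[(ii)] For both \eqref{eq:sgd} and \eqref{eq:msgd}, almost surely on $\{\sup_n|\theta_n|<\infty\}$, the sequence $(\theta_n)$ converges to a critical point of $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): This is the classical argument of \L ojasiewicz. A solution that does not tend to infinity is global and has an accumulation point $\theta_*$, and $e_t=f(\theta_t)-f(\theta_*)$ decreases to $0$. If $e_t$ reaches $0$, the solution is constant from then on. Otherwise choose a ball around $\theta_*$ on which~\eqref{eq:loja} holds. We may assume $\beta>\frac12$. Inside the ball,
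\[
-\frac{\dd}{\dd t}e_t^{1-\beta}\ge(1-\beta)c\,|\dot\theta_t|\qquad\text{and}\qquad\dot e_t\le-c^2e_t^{2\beta}.
\]
By the first inequality, the solution eventually stays in the ball and $|\theta_t-\theta_*|=O(e_t^{1-\beta})$. The second gives $e_t=O(t^{-1/(2\beta-1)})$. If $r$ is a positive multiple of $|\theta|^2$, then $f\ge r$ has bounded sublevel sets, so all solutions are bounded.

(ii): Let $(\mathcal F_n)$ be the filtration generated by the data and put
\[
D_n=\nabla f(\theta_{n-1})-\nabla_\theta\ell(\theta_{n-1},X_n,Y_n).
\]
We use Theorems~1.7 and~2.1 of~\cite{DK} with $\sigma=0$ and $q=4$. For a smooth \loja-function and our step-sizes, they give almost sure convergence of~\eqref{eq:sgd} and~\eqref{eq:msgd} to a critical point on the event that $(\theta_n)$ is bounded, $\E[D_n|\mathcal F_{n-1}]=0$ for large $n$, and $\limsup_n\E[|D_n|^4|\mathcal F_{n-1}]<\infty$.

Admissible functions have bounded derivative, see Section~\ref{sec35}. Hence, locally uniformly in $\theta$,
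\[
|\nabla_\theta\ell(\theta,X,Y)|\le C(1+|X|)(1+|X|+|Y|),
\]
and the right-hand side is in $L^4$. So both conditions on $(D_n)$ hold whenever $(\theta_n)$ is bounded, and Theorem~\ref{theo2} yields the claim.
\end{proof}

\section{Proof of Theorem~\ref{theo1}}\label{sec3}

In Section~\ref{sec31} we recall the criterion for definability in $\RG$. In Section~\ref{sec32} we construct the contour, and in Section~\ref{sec33} we use it to treat Gaussian integrals over an orthant. Section~\ref{sec34} shows that, on suitable cones, admissible networks yield integrands of the required kind. The pieces are assembled in Section~\ref{sec35}. From now on, \emph{definable} means definable in $\RG$.

\subsection{Multisummable functions}\label{sec31}

Arguments are taken in $(-\pi,\pi]$, with $\arg0=0$ and $0^0=1$. Let $K\subset[0,\infty)^m$ be finite and non-empty, $R_0>0$ and $\phi\in(\frac\pi2,\pi)$. For $p\in\N_0$, let $S_p$ be the set of all $z\in\C^m$ with $\max_i|z_i|<R_0$ such that for every $k\in K$
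\begin{align}\label{eq:Sp}
\sum_{i=1}^mk_i|\arg z_i|<\phi\qquad\text{or}\qquad\prod_{i=1}^m\Bigl|\frac{z_i}{R_0}\Bigr|^{k_i}<\frac1{p+1}.
\end{align}
The next statement combines the definition of $\RG$ with Theorem~A of~\cite{DS00}.

\begin{theorem}[van den Dries and Speissegger]\label{theo:DS}
The structure $\RG$ is o-minimal and polynomially bounded, and restrictions of analytic functions to compact boxes are definable. Moreover, let $g_p$ be holomorphic on a neighbourhood of $S_p$ for $p\in\N_0$, and suppose that
\[
\sum_{p\in\N_0}\varrho^{\,p}\sup_{S_p}|g_p|<\infty
\]
for some $\varrho>1$. If $\sum_pg_p$ is real on $[0,R_0/2]^m$, then its restriction to this box is definable.
\end{theorem}

\subsection{A contour that turns on each scale}\label{sec32}

For $0<\eps<\frac\pi4<\alpha<\frac\pi2$ and $M\ge1$ we consider the open set
\[
\Pi(\eps,\alpha,M)=\{|u|<\eps\}\cup\{|\arg u|<\eps\}\cup\{|u|>M,\ |\arg u|<\alpha\}\subset\C.
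\]
The letters $\eps,\alpha,M$, with or without primes, are restricted to these ranges for the rest of Section~\ref{sec3}. A path from $0$ to $\infty$ in $\Pi(\eps,\alpha,M)$ has to pass through a narrow neck. The following lemma steers several rescaled copies of one path through this neck, one after the other.

For $z\in\C^L$ we write $v_0=1$ and $v_l=z_1\cdots z_l$. Given $R$ and $\omega$, let $U_p$ be the open set of all $z\in\C^L$ with $\max_l|z_l|<R$ such that for every $l=1,\dots,L$
\[
|\arg v_l|<\omega\qquad\text{or}\qquad|v_l|<R/\sqrt{p+1}.
\]

\begin{lemma}\label{le:contour}
For every $L\in\N$ and $\eps$ there are angles $\frac\pi4<\omega<\alpha<\frac\pi2$ with the following property. For every $M$ there are constants $R,c\in(0,1)$, $C<\infty$ and a function $T(s,z)$ such that, for every $p\in\N_0$, on $[0,\sqrt{p+1}]\times U_p$,
\begin{enumerate}
\item[(i)] $T$ and $\partial_sT$ are continuous, and holomorphic in $z$, and $T\ge0$ for $z\in[0,R)^L$,
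\item[(ii)] $cs\le|T|\le Cs$, $\ |\partial_sT|\le C$ and $|\arg T|<\alpha-\omega<\frac\pi4$,
\item[(iii)] $v_lT\in\Pi(\eps,\alpha,M)$ for $l=0,\dots,L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1:} A single turn. Choose $\lambda\in(0,1)$ with $(1-\lambda)\pi<\eps$, then $\omega>\frac\pi4$ with $(1+\lambda)\omega<\frac\pi2$, and then $\eta\in(0,\eps/2)$ with
\[
\alpha:=(1+\lambda)\omega+\eta<\tfrac\pi2 .
\]
Take $B\ge2$ such that $|\arg(1+x)|\le\eta/(2L)$ for all complex $x$ with $|x|\le1/B$, and put $\delta=\eps/(3^LB)$. For $D\ge1$ consider the principal branch of
\[
h_D(x)=\Bigl(\frac{1+x/D}{1+x/\delta}\Bigr)^\lambda,\qquad x\in\C\setminus[-D,-\delta].
\]
It has the following properties.
\begin{enumerate}
\item[(a)] If $|x|\le\delta/B$, then $\frac13\le|h_D(x)|\le3$ and $|\arg h_D(x)|\le\eta/L$.
\item[(b)] If $|\arg x|<\omega$, then $|\arg h_D(x)|\le\lambda\omega$ and
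\[
\max\bigl\{\delta/D,\ (1+|x|/\delta)^{-\lambda}\bigr\}\le|h_D(x)|\le1 .
\]
\item[(c)] If $|\arg x|<\omega$ and $\delta B\le|x|\le D/B$, then $|\arg h_D(x)+\lambda\arg x|\le\eta/L$.
\item[(d)] If $|\arg x|<\omega$ and $|x|\ge DB$, then $|\arg h_D(x)|\le\eta/L$.
\end{enumerate}
Property (a) is immediate from the choice of $B$. For (b), note that $\arg(1+x/D)$ and $\arg(1+x/\delta)$ both lie between $0$ and $\arg x$, and that
\[
1\le|1+x/D|\le|1+x/\delta|\le\tfrac D\delta\,|1+x/D|
\]
when $\operatorname{Re}x\ge0$. For (c) and (d), use $\arg(1+x/t)=\arg x+\arg(1+t/x)$ with $t=\delta$ and, in (d), also with $t=D$.
\smallskip

\noindent\underline{Step 2:} Definition of $T$. Given $M$, choose $D_1,\dots,D_L\ge1$ one after the other, so large that
\begin{align}\label{eq:D}
3^{-L}\,\frac{t}{(1+t/\delta)^{\lambda}}\,\prod_{j<l}\frac\delta{D_j}>M\qquad\text{for all }t\ge D_l/B.
\end{align}
This is possible because $\lambda<1$. Put $c=\prod_{l=1}^L(\delta/D_l)$ and choose $R>0$ with
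\begin{align}\label{eq:R}
R<\frac{\delta}{B^2\max_lD_l}\qquad\text{and}\qquad\frac{c\,\delta}{BR}>M.
\end{align}
We define
\[
T(s,z)=s\prod_{l=1}^Lh_{D_l}(x_l),\qquad\text{where }x_l=v_ls\text{ for }l=0,\dots,L.
\]
Let $z\in U_p$ and $0\le s\le\sqrt{p+1}$. Each $x_l$ satisfies $|\arg x_l|<\omega$ or $|x_l|<R<\delta/B$, so (a) or (b) applies to every factor. This proves (i) and $cs\le|T|\le3^Ls$. Moreover,
\[
\partial_sT=\Bigl(1+\lambda\sum_{l=1}^L\Bigl(\frac{x_l}{D_l+x_l}-\frac{x_l}{\delta+x_l}\Bigr)\Bigr)\prod_{l=1}^Lh_{D_l}(x_l).
\]
Each fraction has modulus at most $1$, so that $|\partial_sT|\le(1+2L)3^L$.

Call $l\ge1$ \emph{active} if $\delta/B<|x_l|<D_lB$. Since $|x_j|\le R|x_l|$ for $j>l$, the first condition in~\eqref{eq:R} shows that at most one index is active. An active factor has argument at most $\lambda\omega$ in modulus by (b), and every other factor at most $\eta/L$ by (a) or (d). Hence $|\arg T|<\lambda\omega+\eta=\alpha-\omega$, which completes (ii).
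\smallskip

\noindent\underline{Step 3:} Proof of (iii). Fix $l$ and note that $v_lT=x_l\prod_jh_{D_j}(x_j)$. If $|x_l|>\delta/B$, then $|\arg v_l|<\omega$, and (ii) gives $|\arg(v_lT)|<\alpha$. In that case it is enough to show $|v_lT|>M$.

Suppose first that $|x_j|>\delta/B$ for some $j>l$. Then $|x_l|>\delta/(BR)$, and $|v_lT|\ge c|x_l|>M$ by~\eqref{eq:R}.

Now suppose that $|x_j|\le\delta/B$ for all $j>l$. If $l=0$, then $|\arg T|\le\eta<\eps$ by~(a). For $l\ge1$ there are three cases.
\begin{itemize}
\item If $|x_l|<\delta B$, then $|v_lT|<3^L\delta B=\eps$.
\item If $\delta B\le|x_l|\le D_l/B$, then $l$ is the only active index, and (c) gives $|\arg(v_lT)|\le(1-\lambda)\omega+\eta<\eps$.
\item If $|x_l|>D_l/B$, then (a), (b) and~\eqref{eq:D} give $|v_lT|>M$.\qedhere
\end{itemize}
\end{proof}

\subsection{Gaussian integrals over an orthant}\label{sec33}

\begin{defi}\label{def:sect}
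A function $G:[0,\infty)^N\times\R^n\to\R$ is \emph{sectorial} if for every $\zeta_0\in\R^n$ there is an $\eps$ with the following property. For every $\alpha$ there are $M$, $C$ and a complex neighbourhood $V$ of $\zeta_0$ such that $G$ extends holomorphically from $[0,\infty)^N\times(V\cap\R^n)$ to $\Pi(\eps,\alpha,M)^N\times V$, with $|G(u,\zeta)|\le C(1+|u|)^C$.
\end{defi}

It is essential that $\eps$ does not depend on $\alpha$, because Lemma~\ref{le:contour} produces $\alpha$ from~$\eps$. The next lemma keeps this order of the quantifiers.

\begin{lemma}\label{le:sum}
For every $\kappa^0\in(0,\infty)^d$ and $\eps$ there is an $\eps'$ with the following property. For all $\alpha'<\alpha$ and $M$ there are $M'$ and a complex neighbourhood of $\kappa^0$ such that
\[
\sum_{k=1}^d\kappa_ku_k\in\Pi(\eps,\alpha,M)
\]
for all $\kappa$ in this neighbourhood and all $u_1,\dots,u_d\in\Pi(\eps',\alpha',M')$.
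\end{lemma}

\begin{proof}
We use the neighbourhood given by $\kappa_k^0/2<|\kappa_k|<2\kappa_k^0$ and $|\arg\kappa_k|<\min\{\eps',(\alpha-\alpha')/2\}$. Write the sum as $u'+u''$, where $u''$ collects the terms with $|u_k|<\eps'$. Then $|u''|\le2\eps'\sum_k\kappa_k^0$.

If all remaining terms satisfy $|\arg u_k|<\eps'$, then $|\arg u'|<2\eps'$. Take $\eps'$ small, depending only on $\eps$ and $\kappa^0$. Then $|u'+u''|<\eps$ if $|u'|<\eps/2$, and $|\arg(u'+u'')|<\eps$ otherwise.

In the other case, one of the remaining terms has $|u_k|>M'$, and all of them lie in the convex sector $\{|\arg u|<(\alpha+\alpha')/2\}$. So $u'$ lies in this sector and $\operatorname{Re}u'\ge\frac12M'\cos\alpha\,\min_k\kappa^0_k$. For large $M'$ it follows that $|u'+u''|>M$ and $|\arg(u'+u'')|<\alpha$.
\end{proof}

Let $\mathcal Q$ be the set of $d\times d$ matrices with entries in $[0,1]$ and unit diagonal.

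\begin{prop}\label{prop:orth}
Let $G$ be sectorial and $H>0$. Then
\[
I(A,Q,\nu,\zeta)=\int_{[0,\infty)^d}G(At,\zeta)\exp\bigl(-\tfrac12t^{\mathsf T}Qt-\nu^{\mathsf T}t\bigr)\,\dd t
\]
is definable on $[0,H]^{N\times d}\times\mathcal Q\times[-H,H]^{d+n}$.
\end{prop}

\begin{proof}
\underline{Step 1:} Separation of scales. We use the sector coordinates of Hepp~\cite{Hep66}. Let $A_1,\dots,A_m$ be an enumeration of the $m=Nd$ entries of $A$. There are finitely many enumerations, so it suffices to consider the set $\{H\ge A_1\ge\dots\ge A_m\ge0\}$. This set is the image of $[0,1]^m$ under the polynomial map
\[
A_i=Hq_1\cdots q_i .
\]
It thus suffices to show that $I$ is a definable function of $(q,Q,\nu,\zeta)$. These variables range over a compact set, so we need only do this on a relative neighbourhood of each point.

Fix such a point. Let $z_1,\dots,z_L$ be those variables $q_i$ that vanish at the point, in increasing order of $i$. If there are none, we add a dummy variable $z_1$. Collect all other variables in a vector $\chi$, with value $\chi_0$ at the point. Every entry of $A$ now has the form
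\[
A_{jk}=\kappa_{jk}(\chi)\,v_{l(j,k)},
\]
where $l(j,k)\in\{0,\dots,L\}$ and $\kappa_{jk}$ is a monomial with $\kappa_{jk}(\chi_0)>0$.
\smallskip

\noindent\underline{Step 2:} Choice of the contour. We choose the constants in the following order.
\begin{itemize}
\item Definition~\ref{def:sect} gives $\eps$. Lemma~\ref{le:sum}, applied to each row of $(\kappa_{jk}(\chi_0))$, gives $\eps'$.
\item Lemma~\ref{le:contour}, applied to $\eps'$, gives angles $\omega<\alpha'$. We fix $\alpha\in(\alpha',\frac\pi2)$.
\item Definition~\ref{def:sect} gives $M$, Lemma~\ref{le:sum} gives $M'$, and Lemma~\ref{le:contour}, applied to $M'$, gives $R$ and $T$.
\end{itemize}
For $s\in[0,\infty)^d$ put $t(s,z)=(T(s_k,z))_{k=1}^d$ and, with $t=t(s,z)$,
\[
\Psi(s,z,\chi)=G(At,\zeta)\exp\bigl(-\tfrac12t^{\mathsf T}Qt-\nu^{\mathsf T}t\bigr)\prod_{k=1}^d\partial_sT(s_k,z).
\]
By Lemma~\ref{le:contour}(iii) and Lemma~\ref{le:sum} there is a bounded complex neighbourhood $V$ of $\chi_0$, independent of $p$, such that
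\[
At(s,z)\in\Pi(\eps,\alpha,M)^N\qquad\text{for }|s|^2\le p+1\text{ and }(z,\chi)\in U_p\times V.
\]
If $V$ is small enough, $\Psi$ is therefore continuous on this set and holomorphic in $(z,\chi)$.

Let $Q_0\in\mathcal Q$ be the value of $Q$ at $\chi_0$, and put $c_0=\cos(2(\alpha'-\omega))>0$. The entries of $Q_0$ are non-negative and its diagonal entries equal one. Hence Lemma~\ref{le:contour}(ii) gives
\[
\operatorname{Re}(t^{\mathsf T}Q_0t)\ge c_0\sum_{j,k}(Q_0)_{jk}|t_j||t_k|\ge c_0|t|^2 .
\]
After shrinking $V$ we have $\operatorname{Re}(t^{\mathsf T}Qt)\ge c_0|t|^2/2$ for $\chi\in V$. Together with Lemma~\ref{le:contour}(ii) and the growth bound on $G$, this yields
\begin{align}\label{eq:decay}
|\Psi(s,z,\chi)|\le C_1e^{-c_1|s|^2},
\end{align}
with constants $c_1,C_1>0$ that do not depend on $p$.
\smallskip

\noindent\underline{Step 3:} Decomposition into shells. By~\eqref{eq:decay}, the function
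\[
g_p(z,\chi)=\int_{\{s\in[0,\infty)^d:\ p\le|s|^2<p+1\}}\Psi(s,z,\chi)\,\dd s
\]
is holomorphic on $U_p\times V$ and bounded there by $C_2e^{-c_1p/2}$.

For $z\in[0,R)^L$, the map $T(\cdot,z)$ is a $C^1$-map from $[0,\infty)$ to itself that vanishes at $0$ and tends to infinity. We substitute $t_k=T(s_k,z)$ one coordinate at a time, which does not require monotonicity. This gives $I=\sum_pg_p$ for such $z$ and real $\chi\in V$.

We now apply Theorem~\ref{theo:DS} in the variables $(z,\chi-\chi_0)$. Let $\phi=2\omega\in(\frac\pi2,\pi)$. Let $R_0\le R$ be so small that $V$ contains the polydisc of radius $R_0$ around $\chi_0$. Let $K=\{k^1,\dots,k^L\}$, where $k^l$ has the entry $2$ for $z_1,\dots,z_l$ and the entry $0$ for all other variables. For $k^l$, the first alternative in~\eqref{eq:Sp} implies $|\arg v_l|<\omega$, and the second implies $|v_l|<R/\sqrt{p+1}$. Hence $S_p\subset U_p\times(V-\chi_0)$.

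It follows that $I$ is definable on the box on which all coordinates of $(z,\chi-\chi_0)$ lie in $[0,R_0/2]$. The same argument applies after changing the sign of any coordinates of $\chi-\chi_0$. The resulting boxes cover a relative neighbourhood of our point.
\end{proof}

\subsection{Networks on cones}\label{sec34}

Up to a bounded error, an admissible network agrees with the piecewise linear network that has slopes $c_j^\pm$ and no biases. We decompose $\R^d$ into the cones on which the latter is linear.

Fix $\sigma\in\{+,-\}^N$ and write $c_j=c_j^{\sigma_j}$ and $\tilde\rho_j(z)=\rho_j(z)-c_jz$. Define vectors $g_j^\sigma\in\R^d$, which are polynomial in $\Theta$, by
\[
g_j^\sigma=w_j+\sum_{i<j}a_{ji}c_i\,g_i^\sigma .
\]
Let $\Gamma_\sigma(\Theta)$ be the set of all $x$ such that $\langle g_j^\sigma,x\rangle\ge0$ whenever $\sigma_j=+$, and $\langle g_j^\sigma,x\rangle<0$ whenever $\sigma_j=-$. Since $g_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, these convex cones partition $\R^d$.

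For $u\in[0,\infty)^N$ and $\zeta=(a,b)$ define recursively
\[
B_j=b_j+\sum_{i<j}a_{ji}\bigl(c_iB_i+\tilde\rho_i(\sigma_iu_i+B_i)\bigr),
\]
and set
\[
G_\sigma(u,\zeta)=P\Bigl(\bigl(c_j(\sigma_ju_j+B_j)+\tilde\rho_j(\sigma_ju_j+B_j)\bigr)_{j=1}^N\Bigr).
\]
If $x\in\Gamma_\sigma(\Theta)$ and $u_j=\sigma_j\langle g_j^\sigma,x\rangle$, then by induction the argument of $\rho_j$ in~\eqref{eq:net} equals $\sigma_ju_j+B_j$. Therefore
\begin{align}\label{eq:rep}
P(y(\Theta,x))=G_\sigma\bigl((\sigma_j\langle g_j^\sigma,x\rangle)_{j=1}^N,\zeta\bigr)\qquad\text{for }x\in\Gamma_\sigma(\Theta).
\end{align}

\begin{lemma}\label{le:net}
The function $G_\sigma$ is sectorial.
\end{lemma}

\begin{proof}
Fix $\zeta_0$. For a compact interval $J\subset\R$, let $J^\eta$ be its open $\eta$-neighbourhood in $\C$. Call a function of $(u,\zeta)$ \emph{almost real} if there is a compact interval $J$ with the following property. For every $\eta>0$ there is an $\eps$ such that, for every $\alpha$, the function extends holomorphically to some set $\Pi(\eps,\alpha,M)^N\times V$ as in Definition~\ref{def:sect}, with values in $J^\eta$.

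Real constants and the coordinates of $\zeta$ are almost real, and so are sums and products of almost real functions. We show that if $B$ is almost real, then so is $\tilde\rho_j(\sigma_ju_j+B)$. By induction, all $B_j$ and $\tilde\rho_j(\sigma_ju_j+B_j)$ are then almost real. In particular their extensions are bounded, and the lemma follows.

By symmetry assume $\sigma_j=+$, and drop the index $j$. Let $J$ be the interval belonging to $B$. Let $J_1$ be the closure of $\tilde\rho([\min J,\infty))$, which is a compact interval containing $e^+$. Fix $\eta>0$. We extend $(u,x)\mapsto\tilde\rho(u+x)$ holomorphically, with values in $J_1^\eta$, to three sets.
\begin{itemize}
\item By admissibility there is an $M_0\ge1$ such that this is possible for $|u|>M_0$, $|\arg u|<\frac\pi4$ and $x\in J^1$.
\item The function $\tilde\rho$ is holomorphic near the compact interval $J+[0,M_0+1]$. Hence there is an $\eps$ such that it is possible for $x\in J^\eps$ and all $u$ with $|u|<\eps$, or with $|\arg u|<\eps$ and $|u|<M_0+1$.
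\item Given $\alpha$, admissibility with a slightly larger angle yields an $M>M_0+1$ such that it is possible for $|u|>M$, $|\arg u|<\alpha$ and $x\in J^1$.
\end{itemize}
The non-empty pairwise intersections of these sets are connected, and each contains an open set of real points. So the extensions agree, and they define a holomorphic map $\Pi(\eps,\alpha,M)\times J^\eps\to J_1^\eta$, where $\eps$ does not depend on $\alpha$. It remains to compose this map with an extension of $B$ that takes values in $J^\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo1}}\label{sec35}

By Definition~\ref{def:adm} and Cauchy's estimates, every derivative of positive order of an admissible function is bounded on $\R$. Hence $P(y(\Theta,x))$ and each of its $\Theta$-derivatives grow at most polynomially in $x$, locally uniformly in $\Theta$. So $F$ is $C^\infty$, and it remains to prove definability.
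\smallskip

\noindent\underline{Step 1:} Reduction to a cone. An affine substitution in $x$ amounts to a linear substitution in $\Theta$. We may therefore assume that $X$ is standard normal. Up to a null set, $\Lambda$ is then empty or equal to $\{h_1>0,\dots,h_m>0\}$ with non-constant affine functions $h_i$.

The following inclusion--exclusion argument is standard. If the linear parts of the $h_i$ are dependent, there is a $\mu\neq0$ such that $\sum_i\mu_ih_i$ is a non-positive constant. Then
\[
\prod_{i:\,\mu_i\ne0}\1_{\{\mu_ih_i>0\}}=0 .
\]
Almost everywhere $\1_{\{-h_i>0\}}=1-\1_{\{h_i>0\}}$. Expanding the product thus expresses $\1_\Lambda$ as a linear combination of indicators of polyhedra with fewer constraints. By induction we may assume that the linear parts are independent.

In that case the $h_i$ have a common zero $x_0$, and $\Lambda=x_0+\Gamma$ for a polyhedral cone $\Gamma$. We shift $x$ by $x_0$ and decompose $\Gamma$. It then suffices to prove, for each $\sigma$ and each closed coordinate orthant $O$, that
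\[
F_{\sigma,O}(\Theta)=\int_{\Gamma\cap O\cap\Gamma_\sigma(\Theta)}P(y(\Theta,x))\,e^{-|x|^2/2-\langle x_0,x\rangle}\,\dd x
\]
is definable on compact boxes.
\smallskip

\noindent\underline{Step 2:} Triangulation. The domain of integration is convex, so up to a null set it equals the closure $\bar\Gamma(\Theta)$ of its interior. This set is either empty or a $d$-dimensional polyhedral cone contained in $O$. Its number of facets, and hence its number of extreme rays, is bounded independently of $\Theta$.

So there is a number $J_0$ such that each $\bar\Gamma(\Theta)$ is the union of $J\le J_0$ cones $E_i[0,\infty)^d$ with disjoint interiors, where the $E_i$ are invertible matrices whose columns are unit vectors in $O$. For any such decomposition,~\eqref{eq:rep} gives
\begin{align}\label{eq:final}
F_{\sigma,O}(\Theta)=\sum_{i=1}^J|\det E_i|\;I\bigl(A^{(i)},E_i^{\mathsf T}E_i,E_i^{\mathsf T}x_0,\zeta\bigr).
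\end{align}
Here $I$ is formed with $G=G_\sigma$, and the $j$-th row of $A^{(i)}$ is $\sigma_j(g_j^\sigma)^{\mathsf T}E_i$.

The entries of $A^{(i)}$ are non-negative, because the columns of $E_i$ lie in $\bar\Gamma(\Theta)$. We have $E_i^{\mathsf T}E_i\in\mathcal Q$, because they are unit vectors in one orthant. For $\Theta$ in a compact box, all arguments of $I$ are bounded. By Lemma~\ref{le:net} and Proposition~\ref{prop:orth}, the right-hand side of~\eqref{eq:final} is therefore a definable function of $(\Theta,E_1,\dots,E_J)$.

For each $J$, the condition that $E_1,\dots,E_J$ give such a decomposition is a first-order formula over the real field, and hence semialgebraic in $(\Theta,E_1,\dots,E_J)$. So the graph of $F_{\sigma,O}$ over the box is a finite union of projections of definable sets.\qed

\section{Proof of Theorem~\ref{theo2}}\label{sec4}

\noindent\underline{Step 1:} Definability. Fix a component of the mixture and one of its polyhedra. We regard the student and the teacher as parts of one admissible network. In the classification case we append further units with fixed parameters, using
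\[
\log(e^s+e^t)=s+\operatorname{softplus}(t-s)
\]
repeatedly, as well as
\[
\frac{e^{\cT_i}}{\sum_je^{\cT_j}}=\operatorname{sigmoid}\Bigl(\cT_i-\log\sum_{j\ne i}e^{\cT_j}\Bigr).
\]
In both cases, on the polyhedron, the conditional expectation of $\ell(\theta,X,Y)-r(\theta)$ given $X$ is a polynomial in the units of this network.

Thus $f-r$ is a finite sum of functions as in Theorem~\ref{theo1}, each composed with an analytic map of $\theta$. Analytic maps are definable on compact boxes. Hence $f$ is $C^\infty$ and definable on compact boxes.
\smallskip

\noindent\underline{Step 2:} The inequality. This is the usual consequence of definability in a polynomially bounded structure. Kurdyka's theorem \cite[Theorem~1]{Kur98} states the following. If $g$ is a positive, differentiable function on a bounded open set, definable in an o-minimal structure, then there are $s_0>0$ and a strictly increasing, positive, definable $C^1$-function $\psi$ on $(0,s_0)$ such that
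\[
\psi'(g)\,|\nabla g|\ge1\qquad\text{on }\{g<s_0\}.
\]
Subtracting a constant, we may assume $\psi(0+)=0$.

Polynomial boundedness, applied to $x\mapsto1/\psi^{-1}(1/x)$, gives a $\kappa\in(0,\frac12]$ with $\psi(s)\le s^\kappa$ for small $s$. The definable function $\psi'$ is monotone near $0$. So it is either bounded there, or it is decreasing and $\psi'(s)\le\psi(s)/s$. In both cases $\psi'(s)\le Cs^{\kappa-1}$ for small $s$, and therefore $|\nabla g|\ge C^{-1}g^{1-\kappa}$ wherever $g$ is small.

We apply this to $g=f-f(\theta_*)$ and to $g=f(\theta_*)-f$, each on the part of the open unit ball around $\theta_*$ on which it is positive. Taking the larger of the two exponents gives~\eqref{eq:loja} near $\theta_*$.\qed

\section{Nearly Gaussian data}\label{sec5}

For compactly supported data, the shape of the distribution plays no role in \cite[Theorem~5.2]{DK}. One might hope that Gaussian tails are likewise enough. We show that this is false for the student
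\[
\cR((a,w),x)=a\tanh(x_1+wx_2),
\]
in which one weight is frozen and there are no biases. The example uses a function with vanishing moments of the kind that goes back to Stieltjes, compare~\cite{Ber88}.

\begin{prop}\label{prop:counter}
There is a bounded analytic function $g:\R^2\to\R$ such that the risk $f(a,w)=\E[(a\tanh(X_1+wX_2)-Y)^2]$ violates~\eqref{eq:loja} at the critical point $(0,0)$, for all $c>0$ and $\beta<1$, in each of the following cases.
\begin{enumerate}
\item[(i)] $Y=1$, and $X$ has density $1+\eps g$ with respect to the standard normal law, where $0<\eps<1/\sup|g|$.
\item[(ii)] $Y=g(X)$, and $X$ is standard normal.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Z=(Z_1,Z_2)$ be standard normal and put $g(x)=g_1(x_1)g_2(x_2)$ with
\[
g_1(x)=-\sqrt{2/\pi}\;e^{x^2/2}\operatorname{Im}e^{-(x+i\pi/2)^6},\qquad g_2(x)=\sin\Bigl(\frac\pi6-\frac{\sqrt3}2x^2\Bigr).
\]
Both factors are bounded and analytic on $\R$.

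For $b\in\R$, integrate $e^{-z^6}\coth(z+b)$ around the strip $|\operatorname{Im}z|\le\pi/2$. The only pole is $z=-b$, and $\coth(x\pm i\pi/2)=\tanh x$. The residue theorem gives
\[
\E[g_1(Z_1)\tanh(Z_1+b)]=e^{-b^6}.
\]
Consequently,
\[
C(w):=\E[g(Z)\tanh(Z_1+wZ_2)]=\E\bigl[g_2(Z_2)e^{-(wZ_2)^6}\bigr].
\]
For $n\in\N_0$ we have
\begin{align*}
\sqrt{2\pi}\,\E[g_2(Z_2)Z_2^{6n}]&=\operatorname{Im}\Bigl(e^{i\pi/6}\int_\R x^{6n}\exp(-e^{i\pi/3}x^2)\,\dd x\Bigr)\\
&=\operatorname{Im}\bigl((-1)^n\,\Gamma(3n+\tfrac12)\bigr)=0 .
\end{align*}
The case $n=0$ shows that (i) defines a probability distribution. It also follows that the smooth function $C$ vanishes to infinite order at $0$. On $(0,\infty)$ the function $C$ is analytic, and as $w\to\infty$,
\[
wC(w)\to\frac{g_2(0)}{\sqrt{2\pi}}\int_\R e^{-b^6}\,\dd b\ne0 .
\]
So $C$ vanishes identically on no open subinterval of $(0,\infty)$.

Since $\E[\tanh(Z_1+wZ_2)]=0$, in both cases
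\[
f(a,w)-f(0,0)=a^2K(w)-2\kappa aC(w),
\]
with a smooth $K>0$ and with $\kappa=\eps$ or $\kappa=1$. In particular, $(0,0)$ is a critical point. Put $H=\kappa^2C^2/K$. Along the curve $a=\kappa C(w)/K(w)$ we have $f-f(0,0)=-H$ and $\nabla f=(0,-H')$. So~\eqref{eq:loja} would imply $|H'|\ge cH^\beta$ on an interval $[0,w_0]$.

If $H$ had a zero $w_1\in(0,w_0]$, it would have a positive maximum in $(0,w_1)$, which this inequality excludes. Hence $H>0$ and $H'>0$ on $(0,w_0]$. Integration gives $H(w)^{1-\beta}\ge(1-\beta)cw$. This is impossible, since $H$ vanishes to infinite order at $0$.
\end{proof}

\end{document}
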